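\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\title{Likelihood ratios at the border between\\ the Brown--Resnick and Smith random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Smith random field is the Brown--Resnick field with smoothness parameter $\psi=2$. At more than $d+1$ sites of $\R^d$ it has no density, and the likelihood ratio method (LRM) for estimating sensitivities is usually ruled out. We ask what becomes of likelihood ratios at and near this border. For the Smith field, LRM is valid in a given direction if and only if the sites lie on a quadric having that direction as its Hessian, and the weight is then explicit. As $\psi\uparrow2$, we obtain the limit law of the Brown--Resnick score. The Fisher information and the variance of LRM have three orders of magnitude, $(2-\psi)^{-2}$, $(2-\psi)^{-1}$ and $1$, with constants involving thin-plate splines on the cells of the Smith field. We give two statistical applications. First, we find the optimal rates of estimation uniformly up to the border, where the parameters can typically be recovered without error from a finite sample. Second, unless the sites lie on a sphere, the full likelihood of the usual range--smoothness Brown--Resnick model is almost surely unbounded for all large samples, whatever the true parameter.
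\end{abstract}

\section{Introduction}

Risk measures for spatial extremes are often expectations of a function of a max-stable random field observed at $M$ sites of $\R^d$. Their derivatives with respect to the dependence parameters tell how estimation errors propagate, and must generally be computed by simulation. \cite{KR} justify the two standard unbiased estimators in this setting: the likelihood ratio method (LRM) for the Brown--Resnick field \citep{BR,KSH}, and infinitesimal perturbation analysis (IPA) for the field of \cite{Smith}. The two fields belong to one family, since the semivariogram $(\|x\|/\kappa)^\psi$ gives the former for $\psi<2$ and the latter for $\psi=2$. Koch and Robert leave $\psi=2$ out of their treatment of LRM because no formula for the density is available there when $M>d+1$. This raises a question. Is LRM really impossible at $\psi=2$, and what happens to the likelihood ratio as $\psi$ approaches this value?

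The available results stop on either side of this question. \cite{GMS} give the Smith likelihood for $M\le d+1$. \cite{DEO} characterize the max-stable laws that have a density. They also prove differentiability in quadratic mean, and efficiency of a sequence of local maximizers of the likelihood, at a fixed non-degenerate variogram, which here means a fixed $\psi<2$. \cite{HD} find numerically that triplewise likelihood improves substantially on pairwise likelihood only for very smooth fields, and \cite{CHG} compare higher orders by simulation. Recently, \cite{MS} showed that the affine rank of a possibly degenerate variogram decides which margins identify the law. We are not aware of results on absolute continuity between Smith laws for $M>d+1$, or on the score or the likelihood as $\psi\uparrow 2$.

Our first contribution is an answer in terms of the quadrics passing through the sites. At $\psi=2$, LRM is valid precisely along the Hessians of these quadrics (Theorem~\ref{Th_Smith}). For instance, it applies to $\kappa$ at any number of sites on a circle, and to no parameter at six generic sites of the plane. Near $\psi=2$, we obtain the limit of the rescaled score and hence the exact rate and constant at which the variance of LRM explodes (Theorem~\ref{Th_Score}). Combining LRM with IPA removes the explosion for range and anisotropy parameters, but not for $\psi$ (Proposition~\ref{Prop_Hybrid}).

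Our second contribution concerns inference, since a large score is harmful for simulation but helpful for estimation. We determine the total variation distance between any two members of a compact subfamily up to constant factors, border included, and deduce optimal rates (Theorem~\ref{Th_Rates}). We then show that the border affects the likelihood even when the true parameter is far from it: for most configurations of sites, the global maximum likelihood estimator does not exist (Theorem~\ref{Th_Unbounded}). This is analogous to the example of normal mixtures in \cite{KW}.

The proofs rely on the law of the extremal functions obtained by \cite{DE}, and on the classical fact that a score is the conditional expectation of a complete-data score. We also use that the logarithms of two Smith storms differ by an affine function, which underlies the link with Laguerre tessellations in \cite{DK}. The main new tool is a system of coordinates in which the intensity of the storms remains smooth and non-degenerate at $\psi=2$.

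Section~\ref{Sec_LR} presents the model and the results on likelihood ratios, Section~\ref{Sec_Est} applies them to estimation, and Section~\ref{Sec_Disc} discusses their scope. The proofs are gathered in the appendix. We write $'$ for transposition, $K^+$ for the Moore--Penrose inverse of $K$, and $\varphi(\cdot\,;\Sigma)$ for the centred Gaussian density with covariance $\Sigma$. The space $C^1_b$ consists of the bounded functions with bounded continuous gradient. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Likelihood ratios at the border}\label{Sec_LR}

\subsection{The model and the geometry of the sites}

Let $\theta=(\varepsilon,A)$, where $\varepsilon=2-\psi\in[0,2)$ and $A$ is a positive definite $d\times d$ matrix. The Brown--Resnick field with semivariogram $\gamma_\theta(x)=(x'Ax/2)^{\psi/2}$ is
\[
Y(x)=\max_{k\ge1}U_k\exp\{W_k(x)-\gamma_\theta(x)\},\qquad x\in\R^d .
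\]
Here the $U_k$ form a Poisson process with intensity $u^{-2}\dd u$ on $(0,\infty)$, and the $W_k$ are independent centred Gaussian fields with stationary increments, semivariogram $\gamma_\theta$ and $W_k(0)=0$. The field $Y$ is stationary \citep{KSH}. We call the terms of the maximum storms. The isotropic model $(\|x\|/\kappa)^\psi$ corresponds to $A=2\kappa^{-2}I$. For $\varepsilon=0$ we obtain the Smith field, which we represent as
\[
Y(x)=\max_{k\ge1}U_k\,\varphi(x-\mathbf C_k;\Sigma),\qquad \Sigma=A^{-1},
\]
where the $(U_k,\mathbf C_k)$ form a Poisson process with intensity $u^{-2}\dd u\dd\mathbf c$.

Throughout, $x_1,\dots,x_M$ are distinct sites whose affine span is $\R^d$, and $M\ge d+2$. We work with $\X=(\log Y(x_i))_{i\le M}$, whose law is denoted by $\PP_\theta$, and with expected performances
\[
R(\theta)=\E_\theta[H(\X)].
\]
For a symmetric matrix $D$, $\partial_D$ denotes differentiation with respect to $A$ in the direction $D$. The hitting partition $\Pi$ of $\{1,\dots,M\}$ puts two indices in the same block when the same storm attains the maximum at both sites. For the Smith field, $\mathbf C_B$ is the centre of the storm associated with $B\in\Pi$, and $p_A>0$ is the probability that $\Pi$ has one block, i.e., the extremal concurrence probability of \cite{DRS}.

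Let $\cA=\{(\alpha+b'x_i)_{i\le M}:\alpha\in\R,\ b\in\R^d\}$ be the space of affine functions on the sites. Its orthogonal complement $\cE$ in $\R^M$ consists of the affine dependencies between the sites, and has dimension $m=M-d-1$. For a set of indices $B$, let $\cE_B$ be the space of vectors of $\cE$ supported in $B$. We denote by $P$ and $P_B$ the orthogonal projections onto $\cE$ and $\cE_B$, and set $\cE_\Pi=\bigoplus_{B\in\Pi}\cE_B$.

For a symmetric matrix $D$, let $q_D=(x_i'Dx_i/2)_{i\le M}$, let $r_0(D)+r(D)'x$ be the least squares affine fit to $q_D$, and define
\[
Q_D(x)=\tfrac12x'Dx-r(D)'x-r_0(D),\qquad \cQ=\{D:Pq_D=0\}.
\]
The values of $Q_D$ at the sites form the vector $Pq_D$. Thus $D\in\cQ$ if and only if some quadratic polynomial with Hessian $D$ vanishes at all the sites, and this polynomial is then $Q_D$. In particular, $I\in\cQ$ if and only if the sites lie on a sphere. For four, five, or at least six generic sites in the plane, $\cQ$ has dimension $2$, $1$ or $0$, respectively.

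\subsection{The case of the Smith random field}

Let $\sigma_D(\mathbf c)=Q_D(\mathbf c)-\tr(\Sigma D)/2$ and
\begin{equation}\label{Eq_Weight}
T_D=\sum_{B\in\Pi}\sigma_D(\mathbf C_B)-\int_{\R^d}\sigma_D(\mathbf c)\max_{i\le M}\frac{\varphi(x_i-\mathbf c;\Sigma)}{Y(x_i)}\dd\mathbf c .
\end{equation}

\begin{Th}\label{Th_Smith}
Let $\theta=(0,A)$ and $\tilde\theta=(0,\tilde A)$.
\begin{enumerate}
\item[(i)] If $\tilde A-A\in\cQ$, then $\PP_\theta$ and $\PP_{\tilde\theta}$ are equivalent. Otherwise the affine space $\cA-q_A$ has probability at least $p_A$ under $\PP_\theta$ and probability zero under $\PP_{\tilde\theta}$.
\item[(ii)] The weight $T_D$ has moments of all orders. If $D\in\cQ$ and $\E_\theta|H(\X)|^p<\infty$ for some $p>1$, then
\[
\partial_DR(\theta)=\E_\theta[H(\X)\,T_D].
\]
\item[(iii)] If $D\notin\cQ$, there is no integrable random variable $S$ such that $\partial_DR(\theta)=\E_\theta[H(\X)S]$ for all $H\in C_b^1$.
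\end{enumerate}
\end{Th}

The absence of a density is therefore not in itself an obstacle to LRM. When the sites lie on a suitable quadric, one evaluates its equation at the centres of the winning storms. The weight \eqref{Eq_Weight} involves at most $M$ such terms and one $d$-dimensional integral, with no sum over partitions, and $H$ may be discontinuous. In every other direction, (i) provides a bounded performance for which $R$ is not even continuous.

\subsection{The case of the Brown--Resnick random field}

For $\varepsilon>0$, $\X$ has a positive density $f_\theta$, smooth in $\theta$, and LRM multiplies $H(\X)$ by the score. To describe its limit, let
\begin{equation}\label{Eq_K}
g_{ij}=\tfrac12(x_i-x_j)'A(x_i-x_j),\qquad K=P\big(\tfrac12g_{ij}\log g_{ij}\big)_{i,j}P,\qquad K_\Pi=\sum_{B\in\Pi}P_BKP_B,
\end{equation}
with $0\log0=0$. This is the thin-plate kernel of \cite{Duchon}, and $K$ is positive definite on $\cE$. We set $J_\Pi(D)=q_D'K_\Pi^+q_D$. Theorem~\ref{Th_Score} and its corollary use the following condition, which is automatic in the plane.
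\[
\text{(G)}\qquad\text{Either $d\le2$, or any $d+1$ of the sites are affinely independent.}
\]

\begin{Th}\label{Th_Score}
Assume (G). Fix $A$, $\tau\in\R$, a symmetric matrix $D_1$ and $D_0\in\cQ$, and let
\[
S_\varepsilon=\big(\tau\varepsilon\,\partial_\varepsilon+\sqrt\varepsilon\,\partial_{D_1}+\partial_{D_0}\big)\log f_\theta(\X),\qquad \X\sim\PP_\theta,\quad\theta=(\varepsilon,A).
\]
Let $\X^0$, $\Pi$ and $T_{D_0}$ be built from the Smith field with parameter $A$ and, given this field, let $\zeta\sim N(0,K_\Pi)$. As $\varepsilon\downarrow0$, $(\X,S_\varepsilon)$ converges in distribution to $(\X^0,S_0)$, and all moments of $S_\varepsilon$ converge to those of $S_0$, where
\[
S_0=\E[T_{D_0}\mid\X^0]-q_{D_1}'K_\Pi^+\zeta+\tfrac12\big\{\zeta'K_\Pi^+\dot K_\Pi K_\Pi^+\zeta-\tr(K_\Pi^+\dot K_\Pi)\big\}
\]
and $\dot K_\Pi=\sum_{B\in\Pi}P_B(\tau K+\partial_{D_0}K)P_B$. In particular,
\begin{equation}\label{Eq_Info}
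\E[S_\varepsilon^2]\longrightarrow\E\big[\E[T_{D_0}\mid\X^0]^2\big]+\E[J_\Pi(D_1)]+\tfrac12\E\big[\tr\{(K_\Pi^+\dot K_\Pi)^2\}\big],
\end{equation}
and this limit is positive unless $\tau=0$, $D_1\in\cQ$ and $D_0=0$.
\end{Th}

The Fisher information is thus of order $\varepsilon^{-2}$ for the smoothness, $\varepsilon^{-1}$ in the directions outside $\cQ$, and $1$ in the directions of $\cQ$. For LRM we obtain the following.

\begin{Cor}\label{Cor_Var}
Assume (G). Let $H$ be continuous, with $\limsup_{\varepsilon\downarrow0}\E_\theta|H(\X)|^p<\infty$ for some $p>2$. Then, as $\psi\uparrow2$,
\begin{align*}
(2-\psi)^2\Var\big[H(\X)\,\partial_\psi\log f_\theta(\X)\big]&\longrightarrow\tfrac12\E\big[H(\X^0)^2\dim\cE_\Pi\big],\\
(2-\psi)\Var\big[H(\X)\,\partial_D\log f_\theta(\X)\big]&\longrightarrow\E\big[H(\X^0)^2J_\Pi(D)\big].
\end{align*}
\end{Cor}

Taking $H=1$ gives the diagonal entries $\mathcal I_{\psi\psi}$ and $\mathcal I_{\kappa\kappa}$ of the Fisher information of the isotropic model. For sites in the plane, no three of them collinear, they satisfy
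\[
(2-\psi)^2\,\mathcal I_{\psi\psi}\to\frac12\,\E\sum_{B\in\Pi}(|B|-3)_+,\qquad (2-\psi)\,\mathcal I_{\kappa\kappa}\to\frac1{2\pi\kappa^4}\,\E\sum_{B\in\Pi}\mathrm{Bend}(B).
\]
Here $\mathrm{Bend}(B)$ is the least bending energy $\int_{\R^2}\sum_{k,l}(\partial_{kl}u)^2$ of a function $u$ with $u(x_i)=\|x_i\|^2$ for $i\in B$. We have used the classical expression $8\pi v'(P_B\Phi P_B)^+v$ of this energy for data $v$, where $\Phi_{ij}=\|x_i-x_j\|^2\log\|x_i-x_j\|$. For $d=1$ and three sites with common spacing $l$, the space $\cE$ is spanned by $(1,-2,1)'$ and
\[
\mathcal I_{\psi\psi}\sim\frac{p_A}{2(2-\psi)^2},\qquad \mathcal I_{\kappa\kappa}\sim\frac{2p_A\,l^2}{\kappa^4(2-\psi)\log2}.
\]

Any other weight that is unbiased for all bounded $H$ has the score as its conditional expectation given $\X$, so it cannot reduce the variances in Corollary~\ref{Cor_Var}. One may instead mix LRM and IPA, in the spirit of \cite{LE}. The next result shows how far this helps.

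\begin{Prop}\label{Prop_Hybrid}
\begin{enumerate}
\item[(i)] For every $\theta$ and $D$ there is a weight $T$ such that
\begin{equation}\label{Eq_Hybrid}
\partial_DR(\theta)=\E_\theta\Big[H(\X)\,T-\sum_{i=1}^MQ_D(x_i)\,\partial_iH(\X)\Big],\qquad H\in C_b^1 .
\end{equation}
Each moment of $T$ is bounded on compact sets of parameters, which may meet $\{\varepsilon=0\}$. For $\varepsilon=0$ one can take $T=T_D$.
\item[(ii)] Fix $A$. Suppose that, for each small $\varepsilon>0$, a random variable $S$ and a random vector $\xi$ satisfy $\partial_\psi R(\theta)=\E_\theta[H(\X)S+\xi'\nabla H(\X)]$ for all $H\in C_b^1$. Then
\[
\liminf_{\varepsilon\downarrow0}\big\{\varepsilon\,\E|S|+\sqrt\varepsilon\,\E\|\xi\|\big\}>0 .
\]
\end{enumerate}
\end{Prop}

In particular, for any simulation algorithm for which IPA is valid on $C^1_b$, the pathwise derivative $\xi=\partial\X/\partial\psi$ has mean norm at least of order $(2-\psi)^{-1/2}$.

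\section{Application to parameter estimation}\label{Sec_Est}

\subsection{Optimal rates up to the border}

With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, define
\[
\rho(\tilde\theta,\theta)=\frac{|\tilde\varepsilon-\varepsilon|}{\varepsilon}+\frac{\|Pq_{\tilde A-A}\|}{\sqrt\varepsilon}+\|\tilde A-A\| .
\]
For two laws on $\R^M$, let $\Delta$ be the supremum of the absolute differences between the probabilities they give to an intersection of two closed half-spaces. Let $\Theta$ be a compact set of parameters, which may meet $\{\varepsilon=0\}$. Given the empirical law $\hat\PP_n$ of $n$ independent copies of $\X$, let $\hat\theta_n$ minimize $\Delta(\hat\PP_n,\PP_\theta)$ over $\Theta$ up to $1/n$. This is a minimum distance estimator of the kind studied in \cite{DL}. The bound below holds for any such choice, in outer probability if the choice is not measurable.

\begin{Th}\label{Th_Rates}
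There are constants $c,C>0$, depending only on $\Theta$ and the sites, such that the following hold for all $\theta,\tilde\theta\in\Theta$ and $n\ge1$.
\begin{enumerate}
\item[(i)] $c\min\{1,\rho(\tilde\theta,\theta)\}\le\Delta(\PP_{\tilde\theta},\PP_\theta)\le d_{\mathrm{TV}}(\PP_{\tilde\theta},\PP_\theta)\le C\min\{1,\rho(\tilde\theta,\theta)\}$.
\item[(ii)] $\PP_\theta^{\otimes n}\{\rho(\hat\theta_n,\theta)\ge t\}\le Ce^{-cnt^2}$ for $0<t\le1$.
\item[(iii)] If $\rho(\tilde\theta,\theta)\le c/\sqrt n$, then $d_{\mathrm{TV}}(\PP_{\tilde\theta}^{\otimes n},\PP_\theta^{\otimes n})\le1/2$.
\end{enumerate}
\end{Th}

By (ii), a single estimator attains the rates
\[
\frac{2-\psi}{\sqrt n}\ \text{ for }\psi,\qquad \sqrt{\frac{2-\psi}{n}}\ \text{ for $A$ modulo }\cQ,\qquad\frac1{\sqrt n}\ \text{ for }A,
\]
with no restriction linking $n$ and $\psi$. By (iii), parameters closer than a small multiple of these rates cannot be told apart reliably.

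Suppose that $\cQ=\{0\}$, as for the grid of $176$ sites used by \cite{KR}. Then every expected performance that is Lipschitz in $\theta$ is estimated at the rate $\sqrt{(2-\psi)/n}$. If the data come from a Smith field, $\hat\theta_n=\theta$ exactly, with probability at least $1-Ce^{-cn}$. By contrast, the information in a pair of sites stays bounded as $\psi\uparrow2$. This is in line with the observation of \cite{HD} that going beyond pairs matters most for smooth fields.

\subsection{Unboundedness of the likelihood}

Fix a positive definite matrix $A_0$ and consider the likelihood
\[
L_n(\psi,s)=\prod_{k=1}^nf_{(2-\psi,\,sA_0)}(\X^k),\qquad 0<\psi<2,\quad s>0,
\]
where $f_\theta$ is the continuous version of the density. For $A_0=I$ this is the usual range--smoothness model. Every law in this model is non-degenerate.

\begin{Th}\label{Th_Unbounded}
Let $\X^1,\X^2,\dots$ be independent with a common positive density on $\R^M$, for instance any $f_\theta$ with $\psi<2$.
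\begin{enumerate}
\item[(i)] Suppose that $A_0\notin\cQ$. With probability at least $1-e^{-cn}$, there is a data-dependent $s^*>0$ such that
\[
\liminf_{\psi\uparrow2}\sqrt{2-\psi}\;L_n(\psi,s^*)>0 .
\]
Hence, almost surely (a.s.), $\sup L_n=\infty$ for all large $n$.
\item[(ii)] Suppose that $A_0\in\cQ$. Then a.s.\ $L_n$ is bounded on every set $[\psi_1,2)\times[s_1,s_2]$ with $\psi_1,s_1>0$.
\end{enumerate}
\end{Th}

Four planar sites that lie on no circle or line are thus enough for the maximum likelihood estimator of $(\kappa,\psi)$ not to exist. The same is true in any larger model, for instance with unknown anisotropy or margins. This does not contradict Theorem~3.5 of \cite{DEO}, which concerns local maximizers. It shows that their result cannot be extended to the global maximizer over $0<\psi<2$.

\section{Discussion}\label{Sec_Disc}

One linear space, formed by the Hessians of the quadrics through the sites, governs the border $\psi=2$. Along it, Smith laws are equivalent, LRM is valid and the information stays bounded. Across it, LRM fails, the information diverges and the likelihood has poles.

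These results concern a fixed set of sites and, Theorem~\ref{Th_Unbounded} excepted, an exactly specified model with known margins. Theorem~\ref{Th_Unbounded} does not say that a numerical optimizer started near the true value will be drawn to a pole. We have not investigated numerically how close to $2$ the smoothness must be for the limits to be accurate. It would be useful to quantify how measurement errors and finite block sizes limit the rates of Theorem~\ref{Th_Rates}, and to let $M$ grow as $\psi\uparrow2$.

\appendix

\section{Proofs of the main results}

\subsection{Preliminary results}

By stationarity we take $x_1=0$. We write $\delta=\sqrt\varepsilon$. Unless stated otherwise, constants are uniform for $\theta$ in a compact set.

For $s\ge0$ and $0<\beta<1$,
\[
s^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{1-e^{-ts}}{t^{1+\beta}}\dd t,\qquad s\log s=\int_0^\infty\frac{e^{-ts}-1+s(1-e^{-t})}{t^2}\dd t .
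\]
The matrix $(e^{-tg_{ij}})$ is positive definite since the sites are distinct, and $\sum w_iw_jg_{ij}=0$ for $w\in\cE$. We recover the classical facts that
\begin{equation}\label{Eq_CND}
\sum_{i,j}w_iw_jg_{ij}^\beta<0\ \text{ if }w\ne0,\ \sum_iw_i=0,\qquad\text{and}\qquad w'Kw>0\ \text{ if }w\in\cE\setminus\{0\}.
\end{equation}

Let $\phi\in\R^M$ be the logarithm of a storm at the sites. For $\delta>0$ it can be written uniquely as
\begin{equation}\label{Eq_Coord}
\phi=a-q_A+\delta z,\qquad a=(\alpha+b'x_i)_{i\le M}\in\cA,\quad z\in\cE .
\end{equation}
For $\delta=0$, a Smith storm has this form with $b=A\mathbf C$ and $\alpha=\log\{U\varphi(\mathbf C;\Sigma)\}$. In that case we attach to each storm an independent mark $z\sim N(0,K)$.

\begin{Lem}\label{Lem_Int}
The points $(\alpha,b,z)$ form a Poisson process with intensity $\lambda_\theta=\exp\{-\alpha+\ell_\theta(b,z)\}$, where $\ell_\theta$ is a quadratic polynomial on $\R^d\times\cE$ with negative definite Hessian. Its coefficients are smooth functions of $(\delta,A)$, up to and including $\delta=0$, where $e^{\ell_\theta(b,z)}=\varphi(b;A)\varphi(z;K)$.
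\end{Lem}

\begin{proof}
The formula at $\delta=0$ is a change of variables. Write $\gamma_\theta(x_i-x_j)=g_{ij}-\varepsilon G_{ij}$. The matrix $G$ is smooth in $\theta$, and $G_{ij}=\frac12g_{ij}\log g_{ij}$ at $\varepsilon=0$. Let $G_1$ be its first column. For $\delta>0$,
\[
\phi+q_A=(\log U)\mathbf 1+(W(x_i))_{i\le M}+\varepsilon G_1 .
\]
We have $b=L(\phi+q_A)$ and $z=P(\phi+q_A)/\delta$, where the matrix $L$ gives the slope of the least squares affine fit. The rows of $L$ and $P$ sum to zero. For two vectors $v,w$ with zero sum, the covariance of $\sum v_iW(x_i)$ and $\sum w_iW(x_i)$ is $(\sum v_ix_i)'A(\sum w_ix_i)+\varepsilon v'Gw$. Hence $(b,z)$ is independent of $U$ and Gaussian, with mean and covariance
\[
\begin{pmatrix}\delta^2LG_1\\ \delta PG_1\end{pmatrix},\qquad\begin{pmatrix}A+\delta^2LGL'&\delta LGP\\ \delta PGL'&PGP\end{pmatrix}.
\]
By \eqref{Eq_CND}, this covariance is non-degenerate on $\R^d\times\cE$ both for $\delta>0$ and for $\delta=0$. Finally, $\log U=\alpha+\delta z_1$ has intensity $e^{-u}\dd u$. Thus $\ell_\theta$ is the logarithm of this Gaussian density minus $\delta z_1$.
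\end{proof}

Let $\nu_i(b,z)=\exp\{\ell_\theta(b,z)+b'x_i-q_{A,i}+\delta z_i\}$, so that $\lambda_\theta=e^{-\phi_i}\nu_i$. Since the margins of $\X$ are standard Gumbel, $\nu_i$ is a Gaussian probability density. Integration over $\alpha$ gives, for a function $h$ of $(b,z)$,
\begin{equation}\label{Eq_V}
\cV_\theta[h](y):=\int_{\{\phi\not\le y\}}h\,\lambda_\theta=\int h(b,z)\max_{i\le M}\{e^{-y_i}\nu_i(b,z)\}\dd b\dd z .
\end{equation}
Let $(a^B,z^B)$ be the storm that attains the maximum on $B\in\Pi$, with slope $b^B$ and values $\phi^B$. We call $(\Pi,(a^B,z^B)_{B\in\Pi})$ the extremal configuration. The multivariate Mecke formula shows, as in \cite{DE}, that its density on $\{\Pi=\varpi\}$ is
\begin{equation}\label{Eq_Latent}
\exp\{-\cV_\theta[1](y)\}\prod_{B\in\varpi}\lambda_\theta(a^B,z^B)\,\mathbf 1\{\phi^B_j<y_j\text{ for }j\notin B\},\qquad\text{where } y_j=\phi_j^B\text{ for }j\in B .
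\end{equation}
The first factor is the probability that no other storm exceeds $y$. The same formula at the single site $x_i$ shows that the pair $(b,z)$ of the storm winning there has density $\nu_i$. Moreover, $e^{-X_i}$ is standard exponential. By H\"older's inequality, therefore,
\begin{equation}\label{Eq_Xi}
\E_\theta[e^{c\Xi}]\le C,\qquad\text{where }\ \Xi=1+\sum_{B\in\Pi}(\|b^B\|^2+\|z^B\|^2)+\sum_{i=1}^Me^{-X_i}.
\end{equation}

We now perturb the parameter. For $e=(\tau,\mu,D)$ with $\tau\in\R$, $\mu\in\cE$ and $D$ symmetric, let $|e|=|\tau|+\|\mu\|+\|D\|$ and $\theta_e=((1+\tau)\varepsilon,A+D)$.

\begin{Lem}\label{Lem_Master}
For small $|e|$ there are functions $\mathcal L_\theta(e)>0$ and $T_\theta(e)$ of the extremal configuration, the latter linear in $e$, such that
\begin{equation}\label{Eq_Master}
\E_{\theta_e}[H(\X)]=\E_\theta\big[H(\X-Pq_D-\delta\mu)\,\mathcal L_\theta(e)\big]
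\end{equation}
for all measurable $H\ge0$. For each $p<\infty$ and $|e|\le c_p$,
\begin{equation}\label{Eq_Expand}
\|T_\theta(e)\|_{L^p}\le C_p|e|,\qquad\|\mathcal L_\theta(e)-1-T_\theta(e)\|_{L^p}\le C_p|e|^2 .
\end{equation}
If $\delta=0$, then
\begin{equation}\label{Eq_Split}
T_\theta(e)=T_D+\sum_{B\in\Pi}\chi_e(z^B),
\end{equation}
where $\chi_e$ is the score at $t=0$ of the family $N(t\mu,K+t(\tau K+\partial_DK))$ on $\cE$.
\end{Lem}

\begin{proof}
Define
\[
s_e(b,z)=\ell_{\theta_e}\Big(b+r(D),\frac{z-\mu}{\sqrt{1+\tau}}\Big)-\ell_\theta(b,z)-r_0(D)-\frac m2\log(1+\tau).
\]
The map $(a,z)\mapsto(a+(I-P)q_D,(z-\mu)/\sqrt{1+\tau})$ sends the intensity $\lambda_\theta e^{s_e}$ to $\lambda_{\theta_e}$. By \eqref{Eq_Coord}, the image point represents under $\theta_e$ the storm $\phi-Pq_D-\delta\mu$. Formula \eqref{Eq_Latent} holds for the intensity $\lambda_\theta e^{s_e}$ with the same indicators, so \eqref{Eq_Master} holds with
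\[
\log\mathcal L_\theta(e)=\sum_{B\in\Pi}s_e(b^B,z^B)-\cV_\theta[e^{s_e}-1](\X).
\]
Let $\dot s_e=\partial_ts_{te}|_{t=0}$ and
\begin{equation}\label{Eq_T}
T_\theta(e)=\sum_{B\in\Pi}\dot s_e(b^B,z^B)-\cV_\theta[\dot s_e](\X).
\end{equation}
By Lemma~\ref{Lem_Int}, $s_e$ is a quadratic polynomial whose coefficients are smooth in $(\delta,A,e)$ and vanish at $e=0$. With $h=1+\|b\|^2+\|z\|^2$, it follows that
\[
|s_e|+|\dot s_e|\le C|e|h,\qquad|s_e-\dot s_e|\le C|e|^2h,\qquad|e^{s_e}-1-\dot s_e|\le C|e|^2h^2e^{C|e|h}.
\]
For small $|e|$, the function $h^2e^{C|e|h}$ has a bounded integral against each $\nu_i$. By \eqref{Eq_V}, we get $|T_\theta(e)|\le C|e|\Xi$ and $|\log\mathcal L_\theta(e)-T_\theta(e)|\le C|e|^2\Xi$. Thus $|\mathcal L_\theta(e)-1-T_\theta(e)|\le C|e|^2\Xi^2e^{C|e|\Xi}$, and \eqref{Eq_Xi} yields \eqref{Eq_Expand}.

At $\delta=0$, put $\mathbf c=A^{-1}b$. Differentiating $\log\varphi(b;A)+\log\varphi(z;K)$ gives
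\[
\dot s_e=\tfrac12\mathbf c'D\mathbf c-\tfrac12\tr(\Sigma D)-r(D)'\mathbf c-r_0(D)+\chi_e(z)=\sigma_D(\mathbf c)+\chi_e(z).
\]
In the variables $(\mathbf c,z)$, the density $\nu_i$ becomes $\varphi(x_i-\mathbf c;\Sigma)\varphi(z;K)$. Hence $\cV_\theta[\chi_e]=0$, and \eqref{Eq_Split} follows.
\end{proof}

If $\rho(\tilde\theta,\theta)<\infty$, the choice
\begin{equation}\label{Eq_e}
e=\Big(\frac{\tilde\varepsilon-\varepsilon}{\varepsilon},\,-\frac{Pq_{\tilde A-A}}{\delta},\,\tilde A-A\Big)
\end{equation}
gives $\theta_e=\tilde\theta$ and $|e|=\rho(\tilde\theta,\theta)$, and the shift in \eqref{Eq_Master} vanishes. When $|e|$ is small, we therefore have
\begin{equation}\label{Eq_RN}
\frac{\mathrm d\PP_{\tilde\theta}}{\mathrm d\PP_\theta}(\X)=\E_\theta[\mathcal L_\theta(e)\mid\X].
\end{equation}

A circuit is a non-zero vector of $\cE$ with minimal support. There are finitely many circuits up to scaling, and those supported in $B$ span $\cE_B$. For a circuit $w$, let $\Omega_w$ be the event that its support lies in one block of $\Pi$. By minimality, $\Omega_w=\{w\in\cE_\Pi\}$.

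When $\delta=0$, the restriction of $\X+q_A$ to a block $B$ is that of $a^B$. So, on $\{\Pi=\varpi\}$, the vector $\X+q_A$ is the image of $(a^B)_B$ under a linear map onto $\cE_\varpi^\perp$, and by \eqref{Eq_Latent} it has a density on that space. Consequently, for the Smith field,
\begin{equation}\label{Eq_Atom}
w'(\X+q_A)=0\ \text{ on }\Omega_w,\qquad w'(\X+q_A)\text{ has no atom on }\Omega_w^c .
\end{equation}
We write $p_w$ for the probability of $\Omega_w$ under the Smith field. Then $p_w\ge p_A$, and $p_A>0$ by \eqref{Eq_Latent}. The same formula shows that, given the Smith storms, the marks $z^B$ are independent $N(0,K)$.

\begin{Lem}\label{Lem_Couple}
Let $\theta_n=(\delta_n^2,A_n)\to\theta=(0,A)$, with $\delta_n\ge0$, and let $e_n\to e$. The extremal configurations under $\theta_n$ and $\theta$ can be coupled so that the following hold. Denote their maxima by $\X_n$ and $\X^0$, and let $\zeta=\sum_{B\in\Pi}P_Bz^B$ be computed under $\theta$.
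\begin{enumerate}
\item[(a)] With probability tending to one, $\X_n+q_{A_n}=\X^0+q_A+\delta_n\zeta$.
\item[(b)] $T_{\theta_n}(e_n)\to T_\theta(e)$ in $L^p$ for all $p<\infty$.
\item[(c)] Suppose that $\delta_n>0$ and $e=(\tau,\mu,0)$. Let $w$ be a circuit, $N$ a standard Gaussian variable, and $h$ a bounded measurable function vanishing at infinity. Then
\[
\E\Big[h\Big(\frac{w'(\X_n+q_{A_n})}{\delta_n}\Big)T_{\theta_n}(e_n)\Big]\to p_w\,\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\E\Big[h\Big(tw'\mu+\sqrt{(1+t\tau)w'Kw}\,N\Big)\Big].
\]
\end{enumerate}
\end{Lem}

\begin{proof}
The restriction of $z-P_Bz$ to $B$ is orthogonal to $\cE_B$, so it is the restriction of an affine function. Choose a linear map $F_B:\cE\to\cA$ such that $F_Bz=z-P_Bz$ on $B$. Under $\theta_n$, replace $a^B$ by $\bar a^B=a^B+\delta_nF_Bz^B$. This change of variables has Jacobian one, and
\begin{equation}\label{Eq_Shear}
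(\X_n+q_{A_n})_j=\bar a_j^B+\delta_n(P_Bz^B)_j,\qquad j\in B .
\end{equation}
In the new variables, the density \eqref{Eq_Latent} converges almost everywhere to the density under $\theta$. Indeed, $\lambda_\theta$ and $\cV_\theta[1]$ are jointly continuous in the parameter and their arguments, and the indicators converge outside the null set where $\bar a^B_j=\bar a^{\tilde B}_j$ for some $j$ and $B\ne\tilde B$. By Scheff\'e's lemma, the laws of $(\Pi,(\bar a^B,z^B)_B)$ converge in total variation. We can thus couple these variables so that they equal their limit with probability tending to one. Then \eqref{Eq_Shear} gives (a).

For fixed $(\Pi,(\bar a^B,z^B)_B)$, the expression \eqref{Eq_T} converges, by Lemma~\ref{Lem_Int} and dominated convergence in \eqref{Eq_V}. This gives convergence in probability, and (b) follows from \eqref{Eq_Expand}.

By (a) and \eqref{Eq_Atom}, the first factor in (c) converges in probability to $\mathbf 1_{\Omega_w}h(w'z^B)$, where $B$ is the block containing the support of $w$. By (b) and \eqref{Eq_Split}, the second factor converges to $\sum_{\tilde B}\chi_e(z^{\tilde B})$. Given $\Pi$, the terms with $\tilde B\ne B$ are centred and independent of $z^B$. The limit is therefore $p_w\E[h(w'z)\chi_e(z)]$ with $z\sim N(0,K)$, which is the stated derivative.
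\end{proof}

\subsection{Proof of Proposition~\ref{Prop_Hybrid}}

\begin{proof}
(i) Apply \eqref{Eq_Master} with $e=(0,0,tD)$ and differentiate at $t=0$ using \eqref{Eq_Expand}. This gives \eqref{Eq_Hybrid} with $T=T_\theta(0,0,D)$. At $\delta=0$, \eqref{Eq_Split} shows that $T_D$ is the conditional expectation of $T$ given the Smith storms. It can therefore replace $T$, and it has moments of all orders.

(ii) Take a circuit $w$, $h(t)=e^{-t^2}$ and $H(y)=h(w'(y+q_A)/\delta)$. With $H$ held fixed in the differentiation, Lemma~\ref{Lem_Master} gives $\varepsilon\,\partial_\varepsilon R=\E_\theta[H(\X)T_\theta(1,0,0)]$. By Lemma~\ref{Lem_Couple}(c), this tends to $-p_wk(1+2k)^{-3/2}\ne0$, where $k=w'Kw$. On the other hand, $|H|\le1$ and $\|\nabla H\|\le C/\delta$, so that $\varepsilon|\partial_\varepsilon R|\le\varepsilon\E|S|+C\delta\,\E\|\xi\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{Th_Smith}}

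\begin{proof}
(i) Let $D=\tilde A-A$. If $D\in\cQ$, then \eqref{Eq_RN} shows that nearby points of the segment $[A,\tilde A]$ have equivalent laws. Hence so do its endpoints. If $D\notin\cQ$, choose a circuit $w$ with $w'q_D\ne0$. Under $\theta$, we have $\X\in\cA-q_A$ whenever $\Pi$ has one block. But $\X\in\cA-q_A$ implies $w'(\X+q_{\tilde A})=w'q_D\ne0$, which has probability zero under $\tilde\theta$ by \eqref{Eq_Atom}.

(ii) The moments of $T_D$ were treated above. For $D\in\cQ$ and $e=(0,0,tD)$, there is no shift in \eqref{Eq_Master}. H\"older's inequality and \eqref{Eq_Expand} show that $R(\theta_e)$ is finite for small $t$ and that $\partial_DR=\E_\theta[H(\X)T_\theta(0,0,D)]$. Conditioning on the Smith storms gives the result.

(iii) Choose a circuit $w$ with $w'q_D\ne0$, and a smooth compactly supported function $h$ whose derivative $\dot h$ satisfies $\dot h(0)=1$. For $H_\eta(y)=h(w'(y+q_A)/\eta)$, \eqref{Eq_Hybrid} gives
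\[
\partial_DR=\E_\theta[H_\eta(\X)T_D]-\frac{w'q_D}{\eta}\,\E_\theta\Big[\dot h\Big(\frac{w'(\X+q_A)}{\eta}\Big)\Big].
\]
By \eqref{Eq_Atom}, the last expectation tends to $p_w>0$ as $\eta\downarrow0$. Thus $|\partial_DR|\to\infty$, whereas $|\E_\theta[H_\eta(\X)S]|\le\sup|h|\,\E|S|$.
\end{proof}

\subsection{Proof of Theorem~\ref{Th_Score} and Corollary~\ref{Cor_Var}}

\begin{proof}[Proof of Theorem~\ref{Th_Score}]
Let $\delta_n\downarrow0$ and $\theta_n=(\delta_n^2,A)$. By \eqref{Eq_e}, \eqref{Eq_RN} and \eqref{Eq_Expand}, the score in the statement is $\E[T_n\mid\X_n]$, where
\[
T_n=T_{\theta_n}(\tau,-Pq_{D_1},\delta_nD_1+D_0).
\]
In the coupling of Lemma~\ref{Lem_Couple}, $T_n$ converges in every $L^p$ to $T=T_{(0,A)}(e)$, with $e=(\tau,-Pq_{D_1},D_0)$. Let $\Upsilon=(\X^0,\zeta)$ and $S(\Upsilon)=\E[T\mid\Upsilon]$. We show that the score converges to $S(\Upsilon)$, and then compute the latter.

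\emph{Step 1: $\X_n$ and $\Upsilon$ asymptotically determine each other.} With probability tending to one, $\X_n=\X^0+\delta_n\zeta$. Conversely, let $\hat\cE_n$ be the span of the unit circuits $w$ such that $|w'(\X_n+q_A)|\le\sqrt{\delta_n}$. By \eqref{Eq_Atom}, $\hat\cE_n=\cE_\Pi$ with probability tending to one. Since $\X^0+q_A\in\cE_\Pi^\perp$ and $\zeta\in\cE_\Pi$, projecting $\X_n+q_A$ onto $\hat\cE_n^\perp$ and $\hat\cE_n$ then recovers $\Upsilon$. So there is a function $\Upsilon_n$ of $\X_n$ with $\PP(\Upsilon_n\ne\Upsilon)\to0$.

\emph{Step 2: convergence of the conditional expectations.} Write
\[
\E[T_n\mid\X_n]-S(\Upsilon)=\E[T_n-T\mid\X_n]+\E[T-S(\Upsilon)\mid\X_n]+\big\{\E[S(\Upsilon)\mid\X_n]-S(\Upsilon)\big\}.
\]
The first term tends to zero in $L^1$. The $L^1$ norm of the second is the supremum of $\E[(T-S(\Upsilon))h(\X_n)]$ over $|h|\le1$. This expectation vanishes if $\X_n$ is replaced by $\X^0+\delta_n\zeta$, so the norm is at most
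\[
2\,\E\big[|T-S(\Upsilon)|\,\mathbf 1\{\X_n\ne\X^0+\delta_n\zeta\}\big]\to0 .
\]
If $S^k$ denotes $S$ truncated at $\pm k$, the $L^1$ norm of the third term is at most
\[
2\,\E|S(\Upsilon)-S^k(\Upsilon_n)|\le2\,\E|S(\Upsilon)-S^k(\Upsilon)|+4k\,\PP(\Upsilon_n\ne\Upsilon).
\]
We let $n\to\infty$ and then $k\to\infty$. The score thus converges to $S(\Upsilon)$ in $L^1$. Being bounded in every $L^p$, it converges in every $L^p$.

\emph{Step 3: $K_\Pi$ and $\dot K_\Pi$ are functions of $\X^0$.} By \eqref{Eq_Atom}, $\X^0$ a.s.\ determines which circuits are supported in a block. Join two of these circuits when their supports meet. Circuits in different blocks are not joined. We claim that two circuits of the same block with disjoint supports $B_1,B_2$ are both joined to a third one. If any $d+1$ sites are affinely independent, this holds because every set of $d+2$ sites is the support of a circuit. If $d\le2$, then $|B_1|,|B_2|\ge3$ gives $\dim\cE_{B_1\cup B_2}\ge3$, whereas $\cE_{B_1}$ and $\cE_{B_2}$ are lines. So some circuit supported in $B_1\cup B_2$ meets both sets. The spans of the connected components are therefore exactly the non-zero spaces $\cE_B$, $B\in\Pi$, and these determine $K_\Pi$ and $\dot K_\Pi$.

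\emph{Step 4: computation of the limit.} Given the Smith storms, $\zeta\sim N(0,K_\Pi)$. By Step~3, $\zeta$ is conditionally independent of these storms given $\X^0$, whence $\E[T_{D_0}\mid\Upsilon]=\E[T_{D_0}\mid\X^0]$. The conditional expectation of a score given a statistic is the score of that statistic. Hence, given the Smith storms and $\zeta$, the expectation of $\sum_B\chi_e(z^B)$ is the score at $t=0$ of
\[
N\Big(-t\sum_{B\in\Pi}P_Bq_{D_1},\,K_\Pi+t\dot K_\Pi\Big)\quad\text{on }\cE_\Pi,
\]
evaluated at $\zeta$. This is the sum of the last two terms of $S_0$, and it is a function of $\Upsilon$ by Step~3. By \eqref{Eq_Split}, $S(\Upsilon)=S_0$.

Given $\X^0$, the linear and quadratic terms in $S_0$ are centred and uncorrelated, with variances $J_\Pi(D_1)$ and $\tr\{(K_\Pi^+\dot K_\Pi)^2\}/2$. This proves \eqref{Eq_Info}. Suppose that the limit vanishes. With $\Phi_1$ the standard Gaussian distribution function, the bivariate margins satisfy
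\begin{equation}\label{Eq_Biv}
\PP_\theta(X_i\le0,X_j\le0)=\exp\Big\{-2\Phi_1\Big(\sqrt{\gamma_\theta(x_i-x_j)/2}\Big)\Big\}.
\end{equation}
As $\E[T_{D_0}\mid\X^0]=0$, Theorem~\ref{Th_Smith}(ii) gives $(x_i-x_j)'D_0(x_i-x_j)=0$ for all $i,j$. Since the sites span $\R^d$, polarization yields $D_0=0$. On the event that $\Pi$ has one block, $K_\Pi=K$, so the other two terms force $Pq_{D_1}=0$ and $\tau=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_Var}]
Take $D_0=0$, and $(\tau,D_1)=(-1,0)$ or $(0,D)$. The product $H(\X)S_\varepsilon$ converges in distribution to $H(\X^0)S_0$, and is bounded in $L^{p'}$ for $2<p'<p$. Its first two moments therefore converge. Given $\X^0$, $S_0$ is centred, with variance $\dim\cE_\Pi/2$ in the first case and $J_\Pi(D)$ in the second.
\end{proof}

\subsection{Proof of Theorem~\ref{Th_Rates}}

\begin{proof}
If $\rho=\rho(\tilde\theta,\theta)$ is small, \eqref{Eq_RN} and \eqref{Eq_Expand} bound the chi-square divergence of $\PP_{\tilde\theta}$ from $\PP_\theta$ by $C\rho^2$. That of the $n$-fold products is then at most $(1+C\rho^2)^n-1$. This proves (iii) and the upper bound in (i). We prove the lower bound in three steps.

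\emph{Step 1: $\|\tilde\theta-\theta\|\le C\Delta(\PP_{\tilde\theta},\PP_\theta)$.} By \eqref{Eq_Biv} and compactness, it suffices to show that the smooth map $\theta\mapsto(\gamma_\theta(x_i-x_j))_{i<j}$ is injective and has an injective differential.

Suppose that $\theta$ and $\tilde\theta$ have the same image and $\varepsilon>\tilde\varepsilon$. Then $\tilde g_{ij}=g_{ij}^\beta$ with $0<\beta<1$. This contradicts \eqref{Eq_CND}, since $\sum w_iw_j\tilde g_{ij}=0$ on $\cE\ne\{0\}$. So $\varepsilon=\tilde\varepsilon$, and $A=\tilde A$ by polarization. If the differential vanishes in the direction $(t,D)$, then $(2-\varepsilon)\partial_Dg_{ij}=t\,g_{ij}\log g_{ij}$. Summing against $w_iw_j$ with $w\in\cE\setminus\{0\}$ gives $t\,w'Kw=0$. Hence $t=0$, and then $D=0$.

Now suppose that the lower bound fails. There are then $\theta_n\ne\tilde\theta_n$ such that, with obvious notation, $\Delta_n/\min(1,\rho_n)\to0$. By Step~1 we may assume that both sequences converge to the same point $(\varepsilon,A)$. If $\varepsilon>0$, then $\rho_n\le C\|\tilde\theta_n-\theta_n\|\le C\Delta_n$, a contradiction. Hence $\varepsilon=0$.

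\emph{Step 2: $\rho_n\to0$.} Let $w$ be a circuit and $k=w'Kw$. By \eqref{Eq_Atom}, the function $F(t)=\PP(\Omega_w^c,\ w'(\X^0+q_A)\le t)$ is continuous. Let $F_n$ be the distribution function of $N(-w'q_{A_n-A},\varepsilon_nk)$. Lemma~\ref{Lem_Couple}(a) and P\'olya's theorem give
\[
\sup_t\big|\PP_{\theta_n}\{w'(\X+q_A)\le t\}-p_wF_n(t)-F(t)\big|\to0,
\]
and the same holds for $\tilde\theta_n$ with the corresponding $\tilde F_n$. Since $\Delta_n\to0$, we obtain $\sup|F_n-\tilde F_n|\to0$. Along the indices with $\varepsilon_n>0$, standardizing by $F_n$ shows that
\[
\tilde\varepsilon_n/\varepsilon_n\to1,\qquad w'q_{\tilde A_n-A_n}/\sqrt{\varepsilon_n}\to0 .
\]
If $\varepsilon_n=0$, then $\sup|F_n-\tilde F_n|<1/2$ forces $\tilde\varepsilon_n=0$ and $w'q_{\tilde A_n-A_n}=0$. As the circuits span $\cE$, we conclude that $\rho_n\to0$.

\emph{Step 3: the contradiction.} Let $e_n$ be given by \eqref{Eq_e}. By Step~1, $\|\tilde A_n-A_n\|=o(\rho_n)$. Hence $\varepsilon_n>0$ for large $n$ and, along a subsequence, $e_n/\rho_n\to(\tau,\mu,0)$ with $|\tau|+\|\mu\|=1$. Choose a circuit $w$ such that $(\tau,w'\mu)\ne(0,0)$. The family $N(tw'\mu,(1+t\tau)w'Kw)$ then has a non-zero score at $t=0$. So the derivative in Lemma~\ref{Lem_Couple}(c) is non-zero when $h$ is the indicator of a suitable compact interval $[t_1,t_2]$. For the slab $O_n=\{y:t_1\le w'(y+q_{A_n})/\delta_n\le t_2\}$, Lemma~\ref{Lem_Master} gives
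\[
\frac{\PP_{\tilde\theta_n}(O_n)-\PP_{\theta_n}(O_n)}{\rho_n}=\E_{\theta_n}\big[\mathbf 1_{O_n}(\X)\,T_{\theta_n}(e_n/\rho_n)\big]+O(\rho_n).
\]
The right-hand side has a non-zero limit, which contradicts $\Delta_n/\rho_n\to0$. This proves (i).

Finally, the intersections of two half-spaces form a Vapnik--Chervonenkis class. Thus $Z_n=\Delta(\hat\PP_n,\PP_\theta)$ satisfies $\E Z_n\le C/\sqrt n$ and $\PP(Z_n\ge\E Z_n+t)\le e^{-2nt^2}$, with $C$ depending only on $M$ \citep[Chapters 2--4]{DL}. By (i) and the definition of $\hat\theta_n$,
\[
c\min\{1,\rho(\hat\theta_n,\theta)\}\le\Delta(\PP_{\hat\theta_n},\PP_\theta)\le2Z_n+1/n,
\]
and (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{Th_Unbounded}}

For $\delta>0$, the intensity of the storms $\phi$ on $\R^M$ is $\lambda_\theta^*(\phi)=c_0\delta^{-m}\lambda_\theta(a,z)$, where $(a,z)$ is given by \eqref{Eq_Coord} and $c_0>0$ depends only on the sites. By \eqref{Eq_Latent},
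\begin{equation}\label{Eq_Dens}
f_\theta(y)=e^{-\cV_\theta[1](y)}\sum_\varpi\prod_{B\in\varpi}I_B(y),\qquad I_B(y)=\int_{\{\phi_{B^c}<y_{B^c}\}}\lambda_\theta^*(y_B,\phi_{B^c})\dd\phi_{B^c},
\end{equation}
where the sum is over all partitions and $0\le\cV_\theta[1](y)\le\sum_ie^{-y_i}$. We say that a non-empty set $B$ is a face of $u\in\R^M$ if some $a\in\cA$ satisfies $a=u$ on $B$ and $a<u$ outside $B$. A face is dependent if $\cE_B\ne\{0\}$.

\begin{Lem}\label{Lem_Face}
Fix $y$ and $A$. If $B$ is a face of $y+q_A$, then $\liminf_{\delta\downarrow0}\delta^{\dim\cE_B}I_B(y)>0$.
\end{Lem}

\begin{proof}
Let $a$ be as in the definition of a face. Restrict the integral to the points $\phi=a-q_A+v$, where $v$ is supported in $B^c$, $\|v\|\le\eta$ and $\|Pv\|\le\delta$. For a small fixed $\eta$, they lie in the domain of integration. Their coordinates \eqref{Eq_Coord} stay bounded, so $\lambda^*_\theta\ge c\delta^{-m}$ there, by Lemma~\ref{Lem_Int}. The orthogonal complement of $P(\R^{B^c})$ in $\cE$ is $\cE_B$, so the restriction of $P$ to $\R^{B^c}$ has rank $m-\dim\cE_B$. The set of such $v$ therefore has volume at least $c\delta^{m-\dim\cE_B}$.
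\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_Unbounded}]
(i) Write $q=q_{A_0}$ and $u^k(s)=\X^k+sq$. We decrease $s$ from infinity until one of these vectors has a dependent face.

Let $\mathcal W_i$ be the finite, possibly empty, set of vertices of the polytope
\[
\{w\in\cE:w_i=-1,\ w_j\ge0\text{ for }j\ne i\}.
\]
These vertices are circuits. By the theorem of the alternative for linear inequalities, $\{i\}$ is a face of $u$ if and only if $w'u>0$ for all $w\in\mathcal W_i$. Likewise, $i$ belongs to some face of $u$ if and only if $w'u\ge0$ for all $w\in\mathcal W_i$. Let $\mathcal K$ be the open polyhedral cone of the vectors for which every singleton is a face. Strict convexity gives $q\in\mathcal K$, so all the $u^k(s)$ belong to $\mathcal K$ for large $s$.

Every boundary point $u$ of $\mathcal K$ has a dependent face. Indeed, $w'u=0$ for some $i$ and $w\in\mathcal W_i$, and there is $a\in\cA$ with $a\le u$ and $a_i=u_i$. Then $\sum_{j\ne i}w_j(u_j-a_j)=0$, so $a=u$ on the support of $w$.

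Next, consider the equations $w'u^k(s)=0$, where $k\le n$ and $w$ runs over the circuits up to scaling. If $w'q=0$, a.s.\ there is no solution. Otherwise the solution is $s=-w'\X^k/w'q$, and these are distinct linear forms of the sample for distinct pairs $(k,w)$. Hence, a.s., each $s$ solves at most one of the equations. We work on this event. A dependent face of $u$ supports a circuit with $w'u=0$, so the set
\[
\mathcal S=\{s>0:\text{some }u^k(s),\ k\le n,\text{ has a dependent face}\}
\]
is finite.

As $A_0\notin\cQ$, there is a circuit $w$ with $w'q\ne0$. Let $u^0$ be equal to $0$ on its support $B_0$ and to $1$ elsewhere. If $u$ is close to $u^0$ and $w'u=0$, then $u$ agrees on $B_0$ with an affine function close to zero, so $B_0$ is a face of $u$. For $y$ in a small ball $O$ around $u^0-q$, the number $s=-w'y/w'q$ is close to $1$ and $y+sq$ is such a vector. Thus $\mathcal S\ne\emptyset$ as soon as some $\X^k$ falls in $O$. This has probability at least $1-e^{-cn}$, with $c$ depending on the law of the data.

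Let $s^*=\max\mathcal S$. No $u^k(s)$ meets the boundary of $\mathcal K$ for $s>s^*$, so all the $u^k(s^*)$ lie in the closure of $\mathcal K$. One of them, say $u^1(s^*)$, has a dependent face $B$. The only equation solved by $s^*$ therefore has $k=1$ and $w$ supported in $B$. It follows that $u^k(s^*)\in\mathcal K$ for $k\ge2$, and that $\{i\}$ is a face of $u^1(s^*)$ for every $i\notin B$.

In \eqref{Eq_Dens}, keep only the partition into singletons for $k\ge2$, and only the partition into $B$ and singletons for $k=1$. Lemma~\ref{Lem_Face} gives $L_n(2-\delta^2,s^*)\ge c\delta^{-1}$ for small $\delta$, with $c>0$ depending on the data. The last assertion of (i) follows from the Borel--Cantelli lemma.

(ii) A.s., every observation $y$ satisfies $P_By\ne0$ for all $B$ with $\cE_B\ne\{0\}$. We bound each $I_B(y)$ on the given parameter set. Fix $i\in B$ and recall that $\lambda_\theta=e^{-\phi_i}\nu_i$.

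Suppose that $\cE_B=\{0\}$. Dropping the constraint on $\phi_{B^c}$ bounds $I_B(y)$ by $e^{-y_i}$ times a value of the density of $(\phi_j-\phi_i)_{j\in B\setminus\{i\}}$ under $\nu_i$. This vector is Gaussian, with a covariance that is continuous in $\theta$ and non-degenerate up to $\delta=0$. Hence $I_B(y)$ is bounded.

Suppose that $\cE_B\ne\{0\}$. Since $Pq_A=0$, we have $\|z\|\ge\|P_Bz\|=\|P_By\|/\delta$ on the domain of integration. Moreover, $\nu_i\le C\exp\{-2c(\|b\|^2+\|z\|^2)\}$. The differences between the coordinates of $\phi+q_A$ are linear in $(b,\delta z)$, so the integral of $\exp\{-c(\|b\|^2+\|z\|^2)\}$ over $\phi_{B^c}$ is bounded. Therefore
\[
I_B(y)\le Ce^{-y_i}\delta^{-m}\exp\{-c\|P_By\|^2/\delta^2\},
\]
which is bounded in $\delta$.
\end{proof}

\end{document}
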